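# A Short Proof of the Corrected Convex Gaussian Min-Max Theorem for Repeated Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Bosch and Panahi (2025) stated that a Gaussian min-max problem with repeated features has exactly the same expected value as a decoupled alternative problem. That statement is false. Ghane, Malik and Hassibi (2026) showed that it becomes true asymptotically when the Gram matrices in the alternative problem are optimized first. We give a short proof of this corrected theorem, at full strength and from textbook facts only. The main obstacle, the skew part of the overlap matrix, is removed by integrating by parts twice. The proof also gives an explicit error bound in every dimension, and it allows the number of repetitions to grow.

## 1 INTRODUCTION

Let $G\in\mathbb R^{n\times m}$ have independent standard Gaussian entries. Let $X(x)\in\mathbb R^{n\times K}$ and $Y(y)\in\mathbb R^{m\times K}$ depend linearly on variables $x$ and $y$. We study

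$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathrm{Tr}[X(x)^TG\,Y(y)]+\psi(x,y).\tag{1}$$

For $K=1$, the Convex Gaussian Min-Max Theorem (CGMT) replaces $G$ by two Gaussian vectors. For $K>1$, every entry of $G$ is used $K$ times, and the covariance inequality behind the CGMT fails.

The main theorem of Bosch and Panahi (2025) asserts an exact replacement for every $K$. **As printed, that theorem is false, so we cannot prove it.** Ghane et al. (2026) disproved its min-max part and found the correct formulation. This paper makes two contributions.

1. We give a short, self-contained proof of the corrected theorem (Theorem 2). It contains Theorem 1 of Ghane et al. (2026) and adds a rate. No smoothness, strong convexity or modulus of continuity is assumed.
2. We account for the rest of the printed statement. Its max-max identity survives as an inequality with a small error (Theorem 1). Short examples show that both identities for the means fail at leading order, and that the identity for the variances fails too (Proposition 1).

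### 1.1 Relevance to Machine Learning

A linear model with $K$ outputs applies one data matrix to the $K$ columns of a weight matrix. Writing a convex loss as a maximum of affine functions turns the training problem into (1). When the loss or the regularizer couples the columns, the problem does not split into $K$ instances of the CGMT. Section 5 gives an example.

## 2 RELATED WORKS

Gaussian comparison goes back to Slepian (1962) and Gordon (1985). Thrampoulidis et al. (2014) made Gordon's bound two-sided by applying it to a convex problem and to its dual, and our proof ends in the same way. Akhtiamov et al. (2024) and Mallory et al. (2025) treat other covariance structures.

The closest works are two recent preprints. Ghane et al. (2026), guided by approximate message passing, introduced the nested alternative problem (5) below. They proved that it is asymptotically equivalent to the primary problem for fixed $K$, without a rate for the means. The formulation and the qualitative theorem are theirs.

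Bosch (2026) proved an asymptotic one-sided inequality without convexity, for $\psi$ with a uniform modulus of continuity. He splits the covariance difference into a nonnegative symmetric part and a skew part, and we use the same splitting. To remove the skew part, he perturbs a nested Gibbs measure so that it satisfies the identities of Ghirlanda and Guerra (1998). He then applies the synchronization theorem of Panchenko (2018), which rests on ultrametricity (Panchenko, 2013). Both preprints also describe a companion paper of Bosch, whose two-sided result for convex problems requires strong convexity. Our account of these works relies on the statements and proof outlines in the opening sections of the two preprints.

Our main simplification is Lemma 1, a direct computation that replaces perturbation, ultrametricity and synchronization. We also need no message passing and no fixed-point equations.

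Two further ideas are borrowed. Interpolating a fractional moment of a partition function is familiar from Guerra (2003) and from the lifted comparisons of Stojnic (2016). Lemma 3 is a weak form of the Gaussian waist theorem of Gromov (2003). We prove it in full, by combining Gromov's Borsuk–Ulam argument on a binary tree (see also Memarian, 2011) with a central limit argument.

## 3 MAIN RESULTS

### 3.1 Notation

We write $\langle A,B\rangle=\mathrm{Tr}[A^TB]$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. For a square matrix, $\operatorname{skew}A=(A-A^T)/2$. The positive semidefinite (PSD) order is $\preceq$, and $A^{1/2}$ is the PSD square root. Throughout,

$$G\in\mathbb R^{n\times m},\qquad F\in\mathbb R^{m\times K},\qquad H\in\mathbb R^{n\times K},\qquad \gamma\in\mathbb R^{K\times K}$$

are independent standard Gaussian matrices. The sets $\mathcal X,\mathcal Y$ are nonempty compact subsets of Euclidean spaces, and $\psi:\mathcal X\times\mathcal Y\to\mathbb R$ is continuous.

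### 3.2 The Printed Statement

**Definition 1** (Bosch and Panahi, 2025). A *Gaussian matrix sum* of order $K$ is a matrix $\sum_{k=1}^KA_k^TGB_k$, where the $A_k$ and $B_k$ are deterministic.

Given such a sum, put

$$X(x)=[A_1x,\dots,A_Kx],\qquad Y(y)=[B_1y,\dots,B_Ky].$$

Its bilinear form is $\langle X(x),GY(y)\rangle$. Let $P(x)=X(x)^TX(x)$ and $Q(y)=Y(y)^TY(y)$. The primary and alternative objectives are

$$\mathcal H_R=\langle X(x),GY(y)\rangle+\psi(x,y),\tag{2}$$

$$\mathcal H_A=\langle FP(x)^{1/2},Y(y)\rangle+\langle HQ(y)^{1/2},X(x)\rangle+\psi(x,y).\tag{3}$$

Also let $\mathcal H_P=\mathcal H_R+\mathrm{Tr}[P(x)^{1/2}\gamma\, Q(y)^{1/2}]$. We measure sizes by

$$N=\max(n,m,K),\qquad \rho=\max_x\|X(x)\|\cdot\max_y\|Y(y)\|,\qquad \sigma^2=\max_{x,y}\langle P(x),Q(y)\rangle\le\rho^2 .$$

The natural scale of the random terms is $\rho\sqrt N$. Our errors are multiples of

$$\Delta=\rho\,(K^3N)^{1/4}\sqrt{\log 3N},\tag{4}$$

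which is $o(\rho\sqrt N)$ whenever $K^3\log^2N=o(N)$.

Theorem 1 of Bosch and Panahi (2025) asserts that the optimal values of $\mathcal H_P$ and $\mathcal H_A$ have equal means and equal variances. It asserts this for max-max problems with strictly concave $\psi$, and for min-max problems with strictly convex-concave $\psi$. Their Theorem 2 asserts the equalities of means for $\mathcal H_R$.

**Proposition 1** (Counterexamples). *These assertions fail even for convex sets. Parts (a) and (b) hold for both $\mathcal H_P$ and $\mathcal H_R$, with an absolute constant $c>0$ and arbitrarily large $N$.*

*(a) For $K=2$, the expected min-max values can differ by at least $c\rho\sqrt N$.*

*(b) For $K=1$, the expected max-max values can differ by at least $c\rho\sqrt N$.*

*(c) The max-max values of $\mathcal H_P$ and $\mathcal H_A$ can have different variances.*

Part (a) was first shown by Ghane et al. (2026), with a different example. Appendix D gives the proofs and locates the error in the original argument.

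### 3.3 Comparison Without Convexity

Define the *slices* $\mathcal X_P=\{x\in\mathcal X:P(x)=P\}$ and $\mathcal Y_Q=\{y\in\mathcal Y:Q(y)=Q\}$.

**Theorem 1** (Gordon and Slepian inequalities for repeated features).

*(a) For every $P\in P(\mathcal X)$,*

$$\mathbb E\sup_{Q\in Q(\mathcal Y)}\ \min_{x\in\mathcal X_P}\max_{y\in\mathcal Y_Q}\mathcal H_A\ \le\ \mathbb E\min_{x\in\mathcal X_P}\max_{y\in\mathcal Y}\mathcal H_R+11\Delta .$$

*(b) Moreover,*

$$\mathbb E\max_{x\in\mathcal X}\max_{y\in\mathcal Y}\mathcal H_R\ \le\ \mathbb E\max_{x\in\mathcal X}\max_{y\in\mathcal Y}\mathcal H_A+13\Delta .$$

The proof is in Appendix B. Only part (a) is used below.

### 3.4 The Corrected Convex Theorem

The correction keeps the objective (3) and changes the order of optimization:

$$\mathcal R=\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\mathcal H_R,\qquad 
\mathcal A=\inf_{P\in P(\mathcal X)}\ \sup_{Q\in Q(\mathcal Y)}\ \min_{x\in\mathcal X_P}\max_{y\in\mathcal Y_Q}\mathcal H_A.\tag{5}$$

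**Theorem 2** (CGMT for repeated features). *Let $\mathcal X$ and $\mathcal Y$ be convex, and let $\psi$ be convex in $x$ and concave in $y$. Then*

$$|\mathbb E\mathcal R-\mathbb E\mathcal A|\le13\Delta,\qquad \operatorname{Var}\mathcal R\le\sigma^2,\qquad\operatorname{Var}\mathcal A\le2\sigma^2 .$$

*Consequently, $\mathbb E|\mathcal R-\mathcal A|\le 13\Delta+(1+\sqrt2)\sigma$ under any coupling.*

**Remark 1.** We have $|\mathcal H_P-\mathcal H_R|\le\sigma\|\gamma\|$ and $\sigma\,\mathbb E\|\gamma\|\le\sigma K\le\Delta$. So every comparison of means above also holds for $\mathcal H_P$, with one more $\Delta$.

#### 3.4.1 Proof Sketch

Discretize a slice $\mathcal X_P$, and replace the minimum over it by a partition function $Z$. We interpolate between the two objectives and follow $\mathbb EZ^\theta$, where $0<\theta<1$.

The derivative has Gordon's sign, except for a term containing $\operatorname{skew}(X^TX')$ for two Gibbs samples $X,X'$. Two integrations by parts in the expectation of a square bound this term (Lemma 1). The bound needs $\theta>0$: it gives nothing for the usual quantity $\mathbb E\log Z$. This proves Theorem 1.

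Under convexity, we may assume that the Gram matrix of the minimizer is a continuous function of $G$. It has at most $K^2$ coordinates, so one of its level sets lies within mean distance about $K$ of $G$ (Lemma 3). Hence one deterministic slice nearly attains $\mathcal R$, and Theorem 1 gives one half of Theorem 2. Exchanging the two players gives the other half. The details are in Appendix C.

## 4 SPECIAL CASES

Taking $X(x)=x$ and $Y(y)=y$ gives the trace form $\mathrm{Tr}[X^TGY]$. The setting of Ghane et al. (2026) is also a special case.

Let $U\in\mathbb R^{d\times k}$ and $V\in\mathbb R^{p\times k}$ range over nonempty compact convex sets on which $\|U\|\le c_U\sqrt d$ and $\|V\|\le c_V\sqrt d$. Split $V$ into row blocks $V_1,\dots,V_L$. Let $0\preceq\Sigma_\ell\preceq I$, and let $\psi_d$ be continuous and convex-concave. With independent standard Gaussian matrices $G_\ell,F_\ell,H_\ell$, put

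$$\Phi=\frac1d\min_U\max_V\Big\{\frac1{\sqrt d}\sum_\ell\langle\Sigma_\ell^{1/2}U,G_\ell V_\ell\rangle+\psi_d(U,V)\Big\},$$

$$\phi=\frac1d\inf_{(P_\ell)}\sup_{(Q_\ell)}\min_U\max_V\Big\{\frac1{\sqrt d}\sum_\ell\Big[\langle F_\ell P_\ell^{1/2},V_\ell\rangle+\langle H_\ell Q_\ell^{1/2},\Sigma_\ell^{1/2}U\rangle\Big]+\psi_d(U,V)\Big\}.$$

In $\phi$, the inner variables satisfy $U^T\Sigma_\ell U=P_\ell$ and $V_\ell^TV_\ell=Q_\ell$, and the outer variables range over the attainable tuples.

**Corollary 1** (Block form). *Fix $k,L,c_U,c_V$, and let $p=O(d)$. Then $\operatorname{Var}\Phi\le c_U^2c_V^2/d$ and $\operatorname{Var}\phi\le2c_U^2c_V^2/d$. Under any coupling,*

$$\mathbb E|\Phi-\phi|=O\big(d^{-1/4}\sqrt{\log d}\big).$$

*Proof.* Take the block diagonal matrices $X=\operatorname{diag}(\Sigma_\ell^{1/2}U)_\ell$ and $Y=\operatorname{diag}(V_\ell)_\ell$, and take $\psi=\sqrt d\,\psi_d$. The Gram matrices are block diagonal, with blocks $P_\ell$ and $Q_\ell$. So only the diagonal blocks of $G,F,H$ enter, and $\mathcal R=d^{3/2}\Phi$ and $\mathcal A=d^{3/2}\phi$. Apply Theorem 2 with $K=Lk$, $N=O(d)$, $\rho\le\sqrt L\,c_Uc_Vd$ and $\sigma\le c_Uc_Vd$. ∎

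This is Theorem 1 of Ghane et al. (2026), with a rate.

## 5 APPLICATION

Consider regression with $K$ outputs, $m\ge K$ samples and $n=O(m)$ features. Let $G^T$ be the data matrix and $\Xi\in\mathbb R^{m\times K}$ a fixed noise matrix. Let the estimation error $X$ range over a compact convex subset $\mathcal X$ of the unit ball. For a continuous convex regularizer $r$, the square-root loss gives

$$\mathcal R=\min_{X\in\mathcal X}\ m^{-1/2}\|G^TX-\Xi\|+r(X).$$

This is (1) with $\|Y\|\le m^{-1/2}$ and $\psi=r(X)-\langle\Xi,Y\rangle$. The maximum over a slice $\mathcal Y_Q$ is a nuclear norm, so

$$\mathcal A=\inf_{P\in P(\mathcal X)}\ \sup_{Q\succeq0,\ \mathrm{Tr}\,Q\le1/m}\Big\{\|(FP^{1/2}-\Xi)Q^{1/2}\|_*+\min_{X\in\mathcal X_P}\big[\langle HQ^{1/2},X\rangle+r(X)\big]\Big\}.$$

Theorem 2 gives $\mathbb E|\mathcal R-\mathcal A|=O\big((K^3/m)^{1/4}\sqrt{\log m}\big)$, uniformly in $r$ and $\Xi$.

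## 6 CONCLUSION

The exact identities stated for repeated features do not hold. Their asymptotic replacement follows from one interpolation, one bound on skew overlaps, and one parity argument that selects a slice. We do not know whether the powers of $N$ and $K$ in (4) are optimal.

## A Standard Facts

**(F1) Integration by parts** (Vershynin, 2018, §7.2). Let $g$ be smooth, with $g$ and its first two derivatives of at most exponential growth. For a standard Gaussian vector $h$ and a fixed vector $u$,

$$\mathbb E[\langle h,u\rangle^2g(h)]=\|u\|^2\,\mathbb Eg(h)+\mathbb E\,\partial_u^2g(h).$$

For independent centered Gaussian vectors $\xi,\eta$, let $\zeta_t=\sqrt t\,\xi+\sqrt{1-t}\,\eta$. Then for $0<t<1$,

$$\frac{d}{dt}\mathbb Eg(\zeta_t)=\frac12\sum_{a,b}(\mathbb E\xi_a\xi_b-\mathbb E\eta_a\eta_b)\,\mathbb E\,\partial_{ab}g(\zeta_t).$$

**(F2) Concentration** (Boucheron et al., 2013). An $\ell$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\operatorname{Var}f\le\ell^2$ and $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2\ell^2/2}$ for all real $\lambda$. Hence any $L$ such functions satisfy $\mathbb E\max_lf_l\le\max_l\mathbb Ef_l+\ell\sqrt{2\log L}$.

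**(F3) Nets and roots** (Vershynin, 2018; Bhatia, 1997). For $0<\varepsilon\le1$, every subset of the unit ball of $\mathbb R^d$ contains an $\varepsilon$-net of itself with at most $(3/\varepsilon)^d$ points. If $0\preceq A\preceq B$, then $A^{1/2}\preceq B^{1/2}$.

**(F4) Minimax** (Sion, 1958). For a continuous convex-concave function on a product of compact convex sets, the minimum and the maximum commute.

**(F5) Parity** (mod 2 intersection theory; Guillemin and Pollack, 1974, Ch. 2). Consider a smooth rank $r$ vector bundle over a closed $r$-dimensional manifold. If some smooth section has an odd number of zeros, all nondegenerate, then every continuous section has a zero.

## B Proof of Theorem 1

### B.1 The Skew Part of the Overlap

**Lemma 1.** *Let $V_1,\dots,V_M\in\mathbb R^{n\times K}$ have norm at most $s$. Let $c_i\in\mathbb R$, $\alpha\ne0$ and $0<\theta<1$. Put*

$$Z=\sum_ie^{\alpha\langle H,V_i\rangle+c_i},\qquad w_i=e^{\alpha\langle H,V_i\rangle+c_i}/Z .$$

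*Then*

$$\mathbb E\Big[Z^\theta\sum_{i,j}w_iw_j\|\operatorname{skew}(V_i^TV_j)\|^2\Big]\le\frac{(K-1)s^2}{\alpha^2\theta(1-\theta)}\,\mathbb EZ^\theta .$$

*Proof.* Replacing $V_i$ by $\alpha V_i$, we may assume $\alpha=1$. Fix a skew-symmetric $K\times K$ matrix $J$, and put

$$\omega_{ij}=\langle V_iJ,V_j\rangle=\langle J,V_i^TV_j\rangle=-\omega_{ji},\qquad\bar\omega_i=\sum_jw_j\omega_{ij}.$$

Let $a=\sum_{i,j}w_iw_j\omega_{ij}^2$ and $b=\sum_iw_i\bar\omega_i^2$. Antisymmetry gives $\sum_iw_i\bar\omega_i=0$, and therefore

$$0\le\sum_{i,j}w_iw_j(\omega_{ij}-\bar\omega_i+\bar\omega_j)^2=a-2b.\tag{6}$$

Differentiate $Z^\theta w_i=Z^{\theta-1}e^{\langle H,V_i\rangle+c_i}$ twice in the direction $u=V_iJ$. The exponential factor is constant in this direction, because $\omega_{ii}=0$. Also $\partial_uZ=Z\bar\omega_i$ and $\partial_u^2Z=Z\sum_jw_j\omega_{ij}^2$. Hence

$$\partial_u^2(Z^\theta w_i)=-(1-\theta)Z^\theta w_i\Big[\sum_jw_j\omega_{ij}^2-(2-\theta)\bar\omega_i^2\Big].$$

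Apply (F1) and sum over $i$:

$$0\le\sum_i\mathbb E\big[\langle H,V_iJ\rangle^2Z^\theta w_i\big]=\mathbb E\Big[Z^\theta\Big(\sum_iw_i\|V_iJ\|^2-(1-\theta)\big(a-(2-\theta)b\big)\Big)\Big].$$

By (6), $a-(2-\theta)b\ge\theta a/2$. Thus

$$\tfrac12\theta(1-\theta)\,\mathbb E[Z^\theta a]\le\mathbb E\Big[Z^\theta\sum_iw_i\|V_iJ\|^2\Big].$$

Now sum over the orthonormal basis $J=(e_ke_l^T-e_le_k^T)/\sqrt2$, $k<l$, of the skew-symmetric matrices. The claim follows from $\sum_J\omega_{ij}^2=\|\operatorname{skew}(V_i^TV_j)\|^2$ and $\sum_JJJ^T=\frac{K-1}2I$. ∎

### B.2 The Interpolation

**Lemma 2.** *Let $P,Q$ be PSD $K\times K$ matrices. Put $s^2=\langle P,Q\rangle$ and $\mathcal C=\{Y\in\mathbb R^{m\times K}:Y^TY\preceq Q\}$. Suppose that $X_1,\dots,X_M\in\mathbb R^{n\times K}$ satisfy $X_i^TX_i=P$, and that $\varphi_1,\dots,\varphi_M:\mathbb R^{m\times K}\to\mathbb R$ satisfy*

$$\varphi_i(U)-\varphi_i(U')\le\max_{Y\in\mathcal C}\langle U-U',Y\rangle\quad\text{for all }U,U'.\tag{7}$$

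*Then*

$$\mathbb E\min_i\big[\varphi_i(FP^{1/2})+\langle HQ^{1/2},X_i\rangle\big]\le\mathbb E\min_i\varphi_i(G^TX_i)+2s\big(2K(K-1)\log M\big)^{1/4}.$$

For $K=1$ the error vanishes, as in Gordon's inequality.

*Proof.* Mollification preserves (7) and approximates the Lipschitz functions $\varphi_i$ uniformly. So we may assume that they are smooth, with bounded first and second derivatives. Since $\mathcal C$ is compact and convex, (7) gives $\nabla\varphi_i\in\mathcal C$.

Fix $\beta>0$ and $0<\theta<1$, and let $V_i=X_iQ^{1/2}$, so that $\|V_i\|=s$. For $t\in[0,1]$ define

$$U_i=\sqrt t\,G^TX_i+\sqrt{1-t}\,FP^{1/2},\qquad E_i=\varphi_i(U_i)+\sqrt{1-t}\,\langle H,V_i\rangle,$$

$$Z_t=\sum_ie^{-\beta E_i},\qquad w_i=e^{-\beta E_i}/Z_t,\qquad Y_i=\nabla\varphi_i(U_i),\qquad \mu_t=\min_iE_i.$$

We must bound $\mathbb E\mu_0-\mathbb E\mu_1$.

*The derivative.* As a function of $E_1,\dots,E_M$, the quantity $Z_t^\theta$ has second derivatives

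$$z_{ij}=\beta^2\theta Z_t^\theta\big(\delta_{ij}w_i-(1-\theta)w_iw_j\big).$$

Corresponding rows of $G^TX_i$ and $G^TX_j$ have cross-covariance $X_i^TX_j$. Each row of $FP^{1/2}$ has covariance $P$, and different rows are independent. Finally, $\langle V_i,V_j\rangle=\langle X_i^TX_j,Q\rangle$. So (F1) gives

$$\frac d{dt}\mathbb EZ_t^\theta=\frac12\,\mathbb E\sum_{i,j}z_{ij}\Big[\langle X_i^TX_j-P,\,Y_i^TY_j\rangle-\langle X_i^TX_j,Q\rangle\Big].$$

The Hessian of $\varphi_i$ does not appear, because its coefficient is $X_i^TX_i-P=0$. The bracket equals $D_{ij}-s^2$, where

$$D_{ij}=\langle P-X_i^TX_j,\ Q-Y_i^TY_j\rangle .$$

Since $D_{ii}=0$, we obtain

$$\frac d{dt}\log\mathbb EZ_t^\theta=-\frac{\beta^2\theta}2\big[(1-\theta)\bar D+\theta s^2\big],\qquad\bar D=\frac{\mathbb E\big[Z_t^\theta\sum_{i,j}w_iw_jD_{ij}\big]}{\mathbb EZ_t^\theta}.\tag{8}$$

*A lower bound on $\bar D$.* The symmetric part of $P-X_i^TX_j$ is $\frac12(X_i-X_j)^T(X_i-X_j)$. The symmetric part of $Q-Y_i^TY_j$ dominates $\frac12(Y_i-Y_j)^T(Y_i-Y_j)$. Both are PSD, so their inner product is nonnegative.

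Since $Y_i\in\mathcal C$, we can write $Y_i=C_iQ^{1/2}$ with $\|C_i\|_{\rm op}\le1$. Therefore

$$D_{ij}\ge\langle\operatorname{skew}(X_i^TX_j),Y_i^TY_j\rangle=\langle\operatorname{skew}(V_i^TV_j),C_i^TC_j\rangle\ge-\sqrt K\,\|\operatorname{skew}(V_i^TV_j)\|.$$

Apply Lemma 1 conditionally on $(G,F)$, with $\alpha=-\beta\sqrt{1-t}$, and then use the Cauchy–Schwarz inequality. With $\kappa=\sqrt{K(K-1)}$, this gives

$$-\bar D\le\frac{\kappa s}{\beta\sqrt{(1-t)\,\theta(1-\theta)}}.$$

Put $\lambda=\beta\theta$ and $\tau=\sqrt{\theta/(1-\theta)}$. Integrating (8) yields

$$\log\mathbb EZ_1^\theta-\log\mathbb EZ_0^\theta\le\frac{\lambda\kappa s}\tau-\frac{\lambda^2s^2}2.\tag{9}$$

*The endpoints.* We have $e^{-\lambda\mu_t}\le Z_t^\theta\le M^\theta e^{-\lambda\mu_t}$. Since $\|YP^{1/2}\|\le s$ on $\mathcal C$, the variable $\mu_0$ is $\sqrt2s$-Lipschitz in $(F,H)$. Jensen's inequality and (F2) give

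$$\log\mathbb EZ_1^\theta\ge-\lambda\mathbb E\mu_1,\qquad\log\mathbb EZ_0^\theta\le\theta\log M-\lambda\mathbb E\mu_0+\lambda^2s^2 .$$

Insert these bounds in (9) and divide by $\lambda$:

$$\mathbb E\mu_0-\mathbb E\mu_1\le\frac{\log M}\beta+\frac{\beta\theta s^2}2+\frac{\kappa s}\tau .$$

The infimum over $\beta$ of the first two terms is $s\sqrt{2\theta\log M}\le s\tau\sqrt{2\log M}$. Taking the infimum over $\tau\in(0,\infty)$ finishes the proof. ∎

### B.3 Discretization: Part (a)

The case $\rho=0$ is trivial. Otherwise, rescale $X$, $Y$ and $\psi$ so that $\|X(x)\|\le1$, $\|Y(y)\|\le1$ and $\rho=1$. Put $\varepsilon=1/N$. We will use $\mathbb E\|G\|\le N$ and $\mathbb E\|F\|,\mathbb E\|H\|\le\sqrt{NK}$.

Take an $\varepsilon$-net of $Q(\mathcal Y)$ as in (F3), and add $\varepsilon I$ to each of its points. This gives $Q_1,\dots,Q_L$ with $\log L\le K^2\log3N$ and $\|Q_l\|_{\rm op}\le2$. Every $Q\in Q(\mathcal Y)$ has an index $l$ with $Q\preceq Q_l\preceq Q+2\varepsilon I$. For this index, (F3) gives

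$$\|Q_l^{1/2}-Q^{1/2}\|_{\rm op}\le\sqrt{2\varepsilon}.\tag{10}$$

Take also an $\varepsilon$-net $X_1,\dots,X_M$ of $X(\mathcal X_P)$, with $\log M\le NK\log3N$. Let $i(x)$ index a net point nearest to $X(x)$. Define

$$\varphi_{l,i}(U)=\inf_{x\in\mathcal X_P:\ i(x)=i}\ \ \max_{y\in\mathcal Y:\ Q(y)\preceq Q_l}\ \langle U,Y(y)\rangle+\psi(x,y),$$

$$a_l=\min_i\big[\varphi_{l,i}(FP^{1/2})+\langle HQ_l^{1/2},X_i\rangle\big].$$

For each $l$, the hypotheses of Lemma 2 hold with $Q=Q_l$ and $s^2\le2$.

Replacing $\langle HQ^{1/2},X(x)\rangle$ by $\langle HQ_l^{1/2},X_{i(x)}\rangle$ costs at most $(\varepsilon+\sqrt{2\varepsilon})\|H\|$, by (10). Enlarging $\mathcal Y_Q$ to $\{y:Q(y)\preceq Q_l\}$ can only increase a maximum. Hence

$$\sup_Q\min_{\mathcal X_P}\max_{\mathcal Y_Q}\mathcal H_A\le\max_la_l+3\sqrt\varepsilon\,\|H\|.$$

In the same way, for every $l$,

$$\min_i\varphi_{l,i}(G^TX_i)\le\min_{\mathcal X_P}\max_{\mathcal Y}\mathcal H_R+\varepsilon\|G\|.$$

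Each $a_l$ is $2$-Lipschitz in $(F,H)$, so (F2) gives $\mathbb E\max_la_l\le\max_l\mathbb Ea_l+2\sqrt{2\log L}$. Now bound each $\mathbb Ea_l$ by Lemma 2. Since $K\le N$, the total error is at most

$$3\sqrt K+2K\sqrt{2\log3N}+2\sqrt2\,(2K^3N\log3N)^{1/4}+1\le11\Delta.\qquad∎$$

### B.4 Discretization: Part (b)

Keep the normalization and the matrices $Q_l$. After changing the signs of $G,F,H,\psi$, the claim reads

$$\mathbb E\min_{x,y}\mathcal H_A\le\mathbb E\min_{x,y}\mathcal H_R+13\Delta .$$

Pad $X$ with zero rows so that $n=N\ge K$. Then $X(x)=O(x)P(x)^{1/2}$ with $O(x)^TO(x)=I$. Partition $\mathcal X$ according to a nearest point $S$ to $P(x)^{1/2}$ in an $\varepsilon$-net of these roots. Partition $\mathcal Y$ according to an index $l$ for $Q(y)$. This divides $\mathcal X\times\mathcal Y$ into at most $(3N)^{2K^2}$ nonempty cells.

Fix a cell. The matrices $O(x)S$ have Gram matrix $S^2$. Take an $\varepsilon$-net $(X_i)$ of them, so that $\|X(x)-X_{i(x)}\|\le2\varepsilon$. Apply Lemma 2 with $P=S^2$, $Q=Q_l$ and

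$$\varphi_i(U)=\inf\{\langle U,Y(y)\rangle+\psi(x,y):(x,y)\text{ in the cell},\ i(x)=i\}.$$

Rounding changes $\mathcal H_R$ by at most $2\varepsilon\|G\|$, and $\mathcal H_A$ by at most $\varepsilon\|F\|+(2\varepsilon+\sqrt{2\varepsilon})\|H\|$. So for every cell,

$$\mathbb E\min_{x,y}\mathcal H_A\le\mathbb E\inf_{\rm cell}\mathcal H_A\le\mathbb E\inf_{\rm cell}\mathcal H_R+2+5\sqrt K+4\Delta .$$

By (F2), the smallest of the numbers $\mathbb E\inf_{\rm cell}\mathcal H_R$ is at most $\mathbb E\min_{x,y}\mathcal H_R+2K\sqrt{\log3N}$. The errors add up to at most $13\Delta$. ∎

## C Proof of Theorem 2

### C.1 A Large Level Set

**Lemma 3.** *Let $f:\mathbb R^d\to\mathbb R^D$ be continuous, where $D\ge1$, and let $g$ be standard Gaussian in $\mathbb R^d$. Then*

$$\inf_{p\in f(\mathbb R^d)}\mathbb E\operatorname{dist}\big(g,f^{-1}(p)\big)\le\sqrt D .$$

*Proof.* If $d\le D$, take $p=f(0)$. Otherwise let $q=d-D$. We construct a nearly Gaussian random walk whose endpoints all lie in one level set.

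*Step 1: parity.* Fix $k\ge1$. Take the complete binary tree of depth $kq$, and let $\nu$ be its number of internal vertices. A *labelling* assigns a vector to each non-root vertex, with opposite vectors on siblings. Let $\mathbb S\cong(S^{d-1})^\nu$ be the set of labellings by unit vectors of $\mathbb R^d$. Let $\mathbb L\cong(\mathbb R^{d-1})^\nu$ be the space of labellings by vectors of $\mathbb R^{d-1}$.

The automorphism group $\Gamma$ of the rooted tree has order $2^\nu$ and acts on both sets. It acts freely on $\mathbb S$, because a highest vertex moved by an automorphism is sent to its sibling. So equivariant maps $\mathbb S\to\mathbb L$ are the sections of the vector bundle $(\mathbb S\times\mathbb L)/\Gamma\to\mathbb S/\Gamma$, whose rank equals the dimension of its base.

Deleting the last coordinate of every label is such a map. Its zeros are the $2^\nu$ labellings by $\pm e_d$. They are nondegenerate and form one orbit. By (F5), every continuous equivariant map $\mathbb S\to\mathbb L$ has a zero.

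*Step 2: the walk.* Let $a\in\mathbb S$. For a leaf $\ell$, let $W(\ell)$ be $k^{-1/2}$ times the sum of the labels on the path to $\ell$. Let $f_v$ be the average of $f(W(\ell))$ over the leaves of the subtree rooted at $v$. Give each non-root vertex $v$ the new label

$$\big(f_v-f_{v'},\ \langle a_v,a_{v_1}\rangle,\dots,\langle a_v,a_{v_{q-1}}\rangle\big)\in\mathbb R^{d-1}.$$

Here $v'$ is the sibling of $v$ and $v_j$ is its $j$th ancestor. An entry is $0$ if that ancestor is the root or does not exist.

This defines a continuous equivariant map $\mathbb S\to\mathbb L$. Choose $a$ to be one of its zeros. Then every $f_v$ equals the value at the parent of $v$, so $f(W(\ell))$ takes a single value $p_k$ on all leaves. Moreover, any $q$ consecutive labels on a path from the root are orthonormal.

*Step 3: the limit.* Choose the leaf uniformly at random. The labels along its path are martingale differences. Group them into $k$ consecutive blocks of length $q$, with sums $b_1,\dots,b_k$. Given the earlier blocks, the covariance $\Sigma_j$ of $b_j$ is an average of orthogonal projections of rank $q$. Hence $\Sigma_j\preceq I$ and $\mathrm{Tr}(I-\Sigma_j)=D$.

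With independent standard Gaussian vectors $g_j$, put

$$\xi_j=b_j+(I-\Sigma_j)^{1/2}g_j,\qquad S_k=k^{-1/2}\sum_{j=1}^k\xi_j .$$

Then $\mathbb E\|S_k-W\|^2=D$. Given the past, $\xi_j$ has mean $0$, covariance $I$, and third moments bounded in terms of $d$. So for fixed $u$, the conditional characteristic function of $\xi_j/\sqrt k$ at $u$ is $1-\|u\|^2/(2k)+O(k^{-3/2})$, uniformly in $j$ and in the past.

It follows that $S_k\to g$ in law as $k\to\infty$. Since $\mathbb E\|S_k\|^2=d$, the convergence also holds in the $1$-Wasserstein distance. The function $\operatorname{dist}(\cdot,f^{-1}(p_k))$ is $1$-Lipschitz and vanishes at $W$. Therefore

$$\mathbb E\operatorname{dist}\big(g,f^{-1}(p_k)\big)\le\mathbb E\|S_k-W\|+o(1)\le\sqrt D+o(1).\qquad∎$$

### C.2 Comparing the Variances

For fixed $(x,y)$, the objective $\mathcal H_R$ is $\sigma$-Lipschitz in $G$, and $\mathcal H_A$ is $\sqrt2\sigma$-Lipschitz in $(F,H)$. Infima and suprema preserve these constants. In particular, all the optimal values are measurable, and (F2) gives the two variance bounds.

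### C.3 Comparing the Means

*Upper bound on $\mathbb E\mathcal A$.* Adding $\eta\|x\|^2$ to $\psi$ changes $\mathcal R$ and $\mathcal A$ by at most $\eta\max_{\mathcal X}\|x\|^2$, and leaves $\Delta$ unchanged. Letting $\eta\downarrow0$ at the end, we may therefore assume that $x\mapsto\max_y\mathcal H_R$ is strictly convex. Its minimizer $\hat x(G)$ is then unique, and by compactness it is continuous in $G$.

Let $f(G)=P(\hat x(G))\in\mathbb R^{K\times K}$ and $\mathcal R_P=\min_{\mathcal X_P}\max_{\mathcal Y}\mathcal H_R$. The function $\mathcal R_P-\mathcal R$ is $2\sigma$-Lipschitz in $G$ and vanishes on $f^{-1}(P)$. Lemma 3 with $D=K^2$ gives

$$\inf_{P\in P(\mathcal X)}\mathbb E\mathcal R_P\le\mathbb E\mathcal R+2\sigma K\le\mathbb E\mathcal R+2\Delta .$$

By (5) and Theorem 1(a), $\mathbb E\mathcal A\le\mathbb E\mathcal R_P+11\Delta$ for every $P\in P(\mathcal X)$. Hence

$$\mathbb E\mathcal A\le\mathbb E\mathcal R+13\Delta.\tag{11}$$

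*Lower bound on $\mathbb E\mathcal A$.* By (F4), $-\mathcal R=\min_y\max_x(-\mathcal H_R)$. This is a problem of the same kind, with Gaussian matrix $-G^T$, function $-\psi$ and the same $\Delta$. Its nested alternative has the law of $-\mathcal A'$, where

$$\mathcal A'=\sup_Q\inf_P\max_{y\in\mathcal Y_Q}\min_{x\in\mathcal X_P}\mathcal H_A .$$

Using $\sup\inf\le\inf\sup$ twice shows that $\mathcal A'\le\mathcal A$. So (11), applied to the exchanged problem, gives

$$-\mathbb E\mathcal A\le-\mathbb E\mathcal A'\le-\mathbb E\mathcal R+13\Delta .$$

This proves the bound on the means. The bound on $\mathbb E|\mathcal R-\mathcal A|$ follows from the variance bounds and the triangle inequality. ∎

## D Proof of Proposition 1

We compute with $\psi=0$. To meet the strictness hypotheses, use instead $\eta(\|x\|^2-\|y\|^2)$ in (a), and $-\eta(\|x\|^2+\|y\|^2)$ in (b) and (c). This changes every optimal value by $O(\eta)$ uniformly, so the gaps persist for small $\eta>0$. In (a) and (b), the term containing $\gamma$ changes the means by $O(1)$, by Remark 1.

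**(a)** Let $K=2$ and $m=1$. Let $X$ range over the unit ball of $\mathbb R^{n\times2}$, and let $Y$ range over the row vectors $(1,u)$ with $|u|\le\frac12$. Then $\rho=\sqrt5/2$. The choice $X=[-G/\|G\|,\,0]$ gives

$$\mathbb E\min\max\mathcal H_R\le-\mathbb E\|G\|\le-\sqrt{n-1}.$$

Here $Q^{1/2}=Y^TY/\sqrt{1+u^2}$. Its average over $u=\pm\frac12$ is $T=\frac2{\sqrt5}\operatorname{diag}(1,\frac14)$, and $\|T\|^2=\frac{17}{20}$. Bounding the maximum over $u$ from below by the average over these two values gives

$$\mathbb E\min\max\mathcal H_A\ge-\mathbb E\|HT\|-\tfrac{\sqrt5}2\,\mathbb E\|F\|\ge-\sqrt{17n/20}-2 .$$

The gap is at least $(1-\sqrt{17/20})\sqrt n-O(1)$.

**(b)** Let $K=1$, $n=m=bd$, $X(x)=x$ and $Y(y)=y$. Let $\mathcal X=\mathcal Y$ be the product of $b$ probability simplices in $\mathbb R^d$, scaled by $b^{-1/2}$. Its vertices are unit vectors, so $\rho=1$.

The bilinear form is maximized at one of the $d^{2b}$ pairs of vertices. So (F2) gives

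$$\mathbb E\max\max\mathcal H_R\le2\sqrt{b\log d}.$$

Let $M_d$ be the expected maximum of $d$ independent standard Gaussians. Restricting $\mathcal H_A$ to vertices gives

$$\mathbb E\max\max\mathcal H_A\ge2\sqrt b\,M_d .$$

Since $M_d\sim\sqrt{2\log d}$, we can fix $d$ with $M_d>\sqrt{\log d}$. Now let $b\to\infty$.

**(c)** Let $n=m=K=1$, $X(x)=x$, $Y(y)=y$ and $\mathcal X=\mathcal Y=[-1,1]$. Then

$$\max\max\mathcal H_P=(|G|+\gamma)_+,\qquad\max\max\mathcal H_A=|F|+|H|.$$

In polar coordinates, the first variable has mean $(1+2^{-1/2})/\sqrt\pi$ and second moment $\frac32+\frac1\pi$. Its variance is $\frac32-(\frac12+\sqrt2)/\pi\approx0.891$. The second variable has variance $2-4/\pi\approx0.727$. ∎

**The error in the original proof.** Equation (69) of Bosch and Panahi (2025) asserts that certain Gibbs covariances are $o(1/\beta)$ as $\beta\to\infty$. They can be of order $1/\beta$. In the notation of that paper, take $A_k=0$, $\psi=-(x^2+y^2)/2$ on $[-1,1]^2$, $s=1$ and $f=xx'$. The expression in (69) is then $\beta$ times the Gibbs variance of $x$. It tends to $1$, whereas (69) claims that it tends to $0$.
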